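# A Short Convergence Proof for Distributed Resource Allocation over Persistently Connected Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the resource allocation algorithm of Su, Li, Gupta and Chesi converges under continuous, periodic and event-triggered communication, with their gain conditions and initialization. The costs have positive definite Hessians and Lipschitz gradients, and a minimizer is assumed to exist. The digraph is balanced at all times, and its edges of infinite total weight form a strongly connected digraph. This is the original joint connectivity assumption when positive weights are bounded away from zero and, in continuous time, edges have a dwell time. With unrestricted weights the original statement is false. The proof treats the integral state as a feasible allocation and uses its cost, plus a squared velocity, as the storage function. The descent lemma then replaces the analysis of the sampling error and halves the bound on the passivity lost by sampling. No invariance principle is used.

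## I. Introduction

In distributed resource allocation, the nodes of a network share a fixed amount of a resource so as to minimize the sum of their private convex costs. Su, Li, Gupta and Chesi [1] apply a simplified form of the continuous-time algorithm in [2] to the dual of this problem. Their main result [1, Theorem 4] asserts convergence over time-varying balanced digraphs with sampled, event-triggered communication, even when there is no bound on the time needed to connect the network. Its counterpart for continuous communication is [1, Theorem 2]. The purpose of this paper is to prove these results more simply.

The existing analysis is based on passivity, following the approach to consensus in [3]. The storage function of [1] contains an indefinite cross term and a concave term, so its positivity requires a mean value matrix and a Schur complement. Sampling is handled by an $\mathcal L_2$-gain lemma, a sampling error lemma and a modified storage function. Three auxiliary parameters are tuned along the way. Convergence is then deduced from a perturbation of the estimates and LaSalle's principle, applied to a time-varying system. The closest related papers, [4] and [5], use the same type of storage function and an invariance principle, and they assume uniform joint connectivity. The recent work [6] studies a different event-triggered recursion on switching connected undirected graphs. We know of no simpler proof of the results of [1] than the original one.

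Our argument draws on ideas from other settings. The cost of a feasible allocation is the usual Lyapunov function for center-free and Laplacian-gradient methods [7]–[10], and adding a squared velocity gives the familiar energy of a damped mechanical system. Centering a distance at a cluster point to trap a trajectory is a known device for paracontractions [11], their Bregman versions [12], and switching among finitely many convex gradient flows [13]. Connectivity through edges of infinite total weight comes from the consensus literature [14], [15].

In this work we observe that the dual algorithm of [1] already carries a feasible allocation in its integral state. The energy of this allocation is a storage function whose positivity is just convexity. Under a held input the allocation moves along a straight line, so the descent lemma covers a whole sampling interval. A single lemma, which centers the energy at a cluster point, then gives convergence for all three communication schemes. The proof of the main theorem consists of Lemmas 1 and 2 and the proofs of Theorems 3 and 4, and it assumes no result of [1].

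We keep the cost assumptions, initialization, gain conditions and triggering rule of [1], and its standing premise that a minimizer exists. One hypothesis has to be corrected. Read literally, the joint connectivity of [1] allows the weights to fade so fast that convergence fails. We therefore count an edge as recurring only if its total weight is infinite. This changes nothing under the customary conventions on weights (Remark 1), and it is necessary for convergence from every starting time and admissible state.

Section II contains the preliminaries and the assumptions. Section III presents the results, with theorems and corollaries numbered as in [1]. Section IV shows why the connectivity assumption is needed, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

We collect the elementary facts used later and then state the problem.

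**Notation.** The node set is $\mathcal I=\{1,\dots,N\}$. A vector $v\in\mathbb R^{Nm}$ has blocks $v_i\in\mathbb R^m$, and $\|\cdot\|$ is the Euclidean norm. The largest and the smallest positive eigenvalues of a positive semidefinite matrix are $\sigma_N(\cdot)$ and $\sigma^+_{\min}(\cdot)$.

The set $\mathbb T$ of communication times is either $[0,\infty)$ or $T_s\mathbb N=\{0,T_s,2T_s,\dots\}$ with $T_s>0$. In the first case, $\Delta\phi$ is the right derivative of $\phi$ and $\int_{\mathbb T}$ is the integral. In the second,
$$\Delta\phi(t)=\frac{\phi(t+T_s)-\phi(t)}{T_s},\qquad \int_{\mathbb T}\phi=T_s\sum_{t\in\mathbb T}\phi(t).$$
Inputs and continuous-time edge weights are piecewise continuous and right-continuous. Time derivatives are taken from the right.

**Convex function.** If $\nabla f$ is $l$-Lipschitz, integration along a segment gives the descent lemma
$$f(y+w)\le f(y)+\nabla f(y)^Tw+\tfrac l2\|w\|^2. \tag{1}$$
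We also use the following growth property.

**(G)** If a convex function $\phi$ on a finite-dimensional affine space has a unique minimizer $a$, then its sublevel sets are bounded, and $\phi(v)\to\phi(a)$ implies $v\to a$.

Indeed, $\phi-\phi(a)$ has a positive minimum $\epsilon_r$ on the sphere of radius $r$ about $a$. By convexity it is at least $\epsilon_r\|v-a\|/r$ outside that sphere.

**Algebraic graph theory.** Let $a_{ij}\ge0$ be the weight of the edge from $j$ to $i$, with $a_{ii}=0$. Put $d^i_{in}=\sum_ja_{ij}$, $L=\operatorname{diag}(d^i_{in})-[a_{ij}]$ and $\mathbf L=L\otimes I_m$. The digraph is balanced if $\sum_ja_{ji}=d^i_{in}$ for all $i$. Define
$$Q(v)=v^T\mathbf Lv,\qquad D_i(v)=\sum_ja_{ij}\|v_j-v_i\|^2 .$$
For a balanced digraph the blocks of $\mathbf Lv$ sum to zero. Expanding the squares and using the Cauchy–Schwarz inequality give, respectively,
$$Q(v)=\tfrac12\sum_iD_i(v),\qquad \|(\mathbf Lv)_i\|^2\le d^i_{in}D_i(v). \tag{2}$$
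Moreover, each $p\in\mathbb R^{Nm}$ has a constant $C_p$, the same for all balanced digraphs, such that
$$\|\mathbf Lp\|+\|\mathbf L^Tp\|\le C_p\,Q(p). \tag{3}$$
To see this, note that $(\mathbf Lp)_i=\sum_ja_{ij}(p_i-p_j)$ and $(\mathbf L^Tp)_i=\sum_ja_{ji}(p_i-p_j)$. Each norm is thus at most $\sum_{i,j}a_{ij}\|p_i-p_j\|\le2Q(p)/r$, where $r$ is the least nonzero distance between blocks of $p$. If all blocks agree, both sides of (3) vanish.

When the weights vary, so do $L$, $d^i_{in}$, $Q$ and $D_i$, and we suppress the time argument. An edge is *persistent* if $\int_{\mathbb T}a_{ij}=\infty$.

**Input feed-forward passivity.** A system with input $u$ and output $w$ is IFP($\nu$) on $\mathbb T$ if some nonnegative function $S$ of its state satisfies $\Delta S\le w^Tu-\nu\|u\|^2$ along all solutions.

**Problem formulation.** Node $i$ knows a cost $f_i:\mathbb R^m\to\mathbb R$ and a resource $d_i\in\mathbb R^m$. The problem is
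$$\min_x\ F(x)=\sum_if_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i. \tag{4}$$

*Assumption 1.* Every $f_i$ is twice differentiable, its Hessian is positive definite, and its gradient is $l_i$-Lipschitz. Problem (4) has a minimizer $x^*$.

*Assumption 2.* The digraph is balanced at every $t\in\mathbb T$, and the persistent edges form a strongly connected digraph on $\mathcal I$.

By strict convexity, $x^*$ is unique, and it is the only feasible point at which all the gradients $\nabla f_i(x_i)$ agree. Their common value is denoted by $\lambda^*$.

*Remark 1.* The connectivity assumption of [1] says that the edges present at arbitrarily late times form a strongly connected digraph. Suppose that positive weights are bounded away from zero and, if $\mathbb T=[0,\infty)$, that each appearance of an edge lasts at least a fixed time. Then those edges are exactly the persistent ones. Assumption 2 itself requires neither convention, and it places no bound on the gaps between appearances. The existence of $x^*$ is taken for granted in [1]. We list it because it does not follow from the other conditions: take $f_1(x)=\ln(1+e^x)$, $f_2(x)=\ln(1+e^{-x})$ and $d_1=d_2=0$.

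## III. Main Results

### A. The algorithm in primal variables

The map $\nabla f_i$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set $\Lambda_i$. Since its derivative is invertible, its inverse $h_i$ is differentiable, with Jacobian $(\nabla^2f_i)^{-1}\ge I_m/l_i$.

For $\alpha,\beta>0$, the algorithm of [1] consists of the node dynamics
$$\dot\lambda_i=-\alpha\big(h_i(\lambda_i)-d_i\big)-\gamma_i,\qquad\dot\gamma_i=-u_i, \tag{5}$$
the coupling
$$u(t)=-\beta\,\mathbf L(t)\hat\lambda(t),\qquad t\in\mathbb T, \tag{6}$$
and the initial condition
$$\lambda_i(0)\in\Lambda_i,\qquad\sum_i\gamma_i(0)=0. \tag{7}$$
Here $\hat\lambda_i$ is the last value of $\lambda_i$ transmitted at a time in $\mathbb T$, or a fixed initial value before the first transmission. If $\mathbb T=T_s\mathbb N$, the input is held between sampling instants.

We say that the algorithm *converges* if every maximal solution of (5)–(7) exists for all $t\ge0$, keeps $\lambda_i$ in $\Lambda_i$, and satisfies
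$$\lambda_i\to\lambda^*,\qquad h_i(\lambda_i)\to x_i^*,\qquad\gamma_i\to\alpha(d_i-x_i^*).$$
The convex dual objective of [1] has gradient $\sum_i(h_i-d_i)$, which vanishes at $\lambda^*$. So this definition includes the conclusion stated there.

Introduce
$$\tau_i=\frac{l_i}\alpha,\qquad x_i=h_i(\lambda_i),\qquad y_i=d_i-\frac{\gamma_i}\alpha,\qquad z_i=\dot\lambda_i=\alpha(y_i-x_i). \tag{8}$$
Then (5) gives the first identity below, and balance together with (6) and (7) gives the second:
$$\alpha\dot y_i=u_i,\qquad\sum_iy_i=\sum_id_i. \tag{9}$$
Thus $y$ is always a feasible allocation, and $\alpha\Delta y=u$ for either choice of $\mathbb T$. Since $\lambda=\nabla F(y-z/\alpha)$, the required limits follow from $(y,z)\to(x^*,0)$.

**Lemma 1.** *Under Assumption 1, every solution of (5), with any input, satisfies*
$$\nabla f_i(y_i)^Tu_i\le\lambda_i^Tu_i+\tfrac12\|z_i\|^2+\tfrac12\tau_i^2\|u_i\|^2, \tag{10}$$
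$$\tau_i\frac d{dt}\|z_i\|^2\le\tau_i^2\|u_i\|^2-\|z_i\|^2-\|z_i-\tau_iu_i\|^2. \tag{11}$$

**Proof.** We have $\|\nabla f_i(y_i)-\lambda_i\|\le l_i\|y_i-x_i\|=\tau_i\|z_i\|$, which gives (10). Next, $\dot z_i=u_i-\alpha\nabla^2f_i(x_i)^{-1}z_i$. Hence the left side of (11) is at most $2\tau_iz_i^Tu_i-2\|z_i\|^2$, which equals the right side. $\square$

Without its last term, (11) is [1, Lemma 3].

Local solutions exist by Peano's theorem, and they can be continued as long as $(y,z)$ stays bounded. Indeed, $\gamma$ and $x$ are then bounded, so $\lambda_i=\nabla f_i(x_i)$ stays in a compact subset of $\Lambda_i$. Under a held input, (9) and (11) bound $(y,z)$ on each sampling interval, so sampled solutions exist for all time.

For constants $\kappa_i>0$, define the energies
$$E_i=\alpha f_i(y_i)+\kappa_i\|z_i\|^2,\qquad V=\sum_iE_i. \tag{12}$$
The next lemma takes the place of an invariance principle.

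**Lemma 2.** *Let Assumption 1 hold, let the digraphs be balanced, and suppose that $\Delta V\le0$ along a maximal solution of (5)–(7). Then the solution exists for all $t\ge0$, $V$ has a finite limit $V_\infty$ along $\mathbb T$, and $y,z,\lambda,\hat\lambda$ are bounded on $\mathbb T$. Suppose also that Assumption 2 holds and that*

*(a) $\liminf\|z(t)\|=0$ as $t\to\infty$ in $\mathbb T$;*

*(b) for each $p\in\mathbb R^{Nm}$ there are $c,r>0$ such that $\Delta V\le-cQ(p)$ at every $t\in\mathbb T$ with $\|(\lambda-p,z)\|<r$.*

*Then $(y,z)\to(x^*,0)$ along $\mathbb T$.*

**Proof.** All times below are in $\mathbb T$. Since $y$ is feasible, $\alpha F(x^*)\le\alpha F(y)\le V\le V(0)$. This bounds $z$, and by (G) it bounds $y$. Hence $\lambda$ and $\hat\lambda$ are bounded, and the first assertion follows.

By (a), there are times $t_n\to\infty$ with $(y,z)(t_n)\to(\bar y,0)$ for some feasible $\bar y$. Put $p=\nabla F(\bar y)$ and subtract the tangent plane at $\bar y$ from the energy:
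$$W=V-\alpha F(\bar y)-\alpha p^T(y-\bar y).$$
As a function of $(y,z)$, $W$ is convex and nonnegative, and it vanishes only at $(\bar y,0)$. By (G) and (b), there are $c,\delta>0$ such that $\Delta V\le-cQ(p)$ whenever $W<\delta$. By (3) and the boundedness of $\hat\lambda$, there is $C>0$ such that, at all times,
$$\Delta W=\Delta V-p^Tu\le\beta(\mathbf L^Tp)^T\hat\lambda\le C\,Q(p).$$
Therefore
$$U=W+\frac Cc(V-V_\infty)\ \ge\ W$$
satisfies $\Delta U\le0$ whenever $U<\delta$. Once below $\delta$, it never increases. Since $U(t_n)\to0$, we get $U\to0$, and (G) gives $(y,z)\to(\bar y,0)$.

The bound $\Delta V\le-cQ(p)$ now holds at all large times, so $\int_{\mathbb T}Q(p)<\infty$. By (2), $p_i=p_j$ across every persistent edge. Assumption 2 makes all the gradients $p_i=\nabla f_i(\bar y_i)$ equal, so $\bar y=x^*$. $\square$

### B. Passivity and continuous communication

Here $\mathbb T=[0,\infty)$, $\hat\lambda=\lambda$ and $\kappa_i=\tau_i/2$. We begin with a single node.

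**Theorem 1.** *Under Assumption 1, node (5) satisfies*
$$\dot E_i\le\lambda_i^Tu_i+\tau_i^2\|u_i\|^2-\tfrac12\|z_i-\tau_iu_i\|^2. \tag{13}$$
*It is IFP($-l_i^2/\alpha^2$) from $u_i$ to $\lambda_i-\lambda^*$.*

**Proof.** See the Appendix. $\square$

Summing (13) over the nodes leads to a condition on the gain.

**Theorem 2.** *Under Assumptions 1 and 2, the algorithm with continuous communication converges if, at every time,*
$$2\beta L^T\operatorname{diag}(l_i^2)L\le\alpha^2(L+L^T). \tag{14}$$
*In particular, it converges if, whenever $L\ne0$,*
$$0<\beta<\frac{\alpha^2\sigma^+_{\min}(L+L^T)}{2\sigma_N\big(L^T\operatorname{diag}(l_i^2)L\big)}. \tag{15}$$

**Proof.** See the Appendix. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, the algorithm with continuous communication converges if $\beta\tau_i^2d^i_{in}\le\frac12$ for all nodes and times.*

**Proof.** By (2), $\beta\sum_i\tau_i^2\|(\mathbf Lv)_i\|^2\le\frac12\sum_iD_i(v)=Q(v)$ for all $v$, which is (14). $\square$

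### C. Periodic discrete-time communication

In this subsection and the next, $\mathbb T=T_s\mathbb N$ and
$$\kappa_i=\frac{T_s}{2(1-e^{-T_s/\tau_i})}.$$

**Theorem 3.** *Under Assumption 1, node (5) with a held input satisfies, at each sampling instant,*
$$\Delta E_i\le\lambda_i^Tu_i+b_i\|u_i\|^2,\qquad b_i:=\tau_i^2+\tfrac12T_s\tau_i. \tag{16}$$
*The sampled node is IFP($-b_i$) from $u_i$ to $\lambda_i-\lambda^*$.*

**Proof.** See the Appendix. $\square$

Fix any constants $\mu_i>b_i$. The gain condition for sampled communication is
$$\theta_i:=\tfrac12-\beta\mu_id^i_{in}\ge0\qquad\text{for all }i\in\mathcal I,\ t\in\mathbb T. \tag{17}$$

**Corollary 2.** *Under Assumptions 1 and 2 and condition (17), the algorithm converges if every node transmits at every sampling instant.*

**Proof.** This is the case $e=0$ of Theorem 4 below. $\square$

*Remark 2.* In [1] the sampled index is bounded by $-(\tau_i^2+T_s\tau_i)$, so (16) halves the term due to sampling. The admissible choice $\mu_i=\tau_i^2+T_s\tau_i$ gives the gain condition of [1], with equality now allowed, and its triggering rule below. Neither (14) nor (17) needs a margin that is uniform in time.

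### D. Distributed event-driven communication

At a sampling instant, let $e_i=\lambda_i-\hat\lambda_i$. Fix $c_i\in(0,1)$. A node with $d^i_{in}>0$ transmits whenever
$$\|e_i\|^2\ge\frac{c_i\theta_i^2}{d^i_{in}}D_i(\hat\lambda). \tag{18}$$
As in the analysis of [1], the test refers to the values $\hat\lambda$ used in the input at that instant, including those just received. A transmission sets $e_i=0$, so no node needs to transmit twice at one instant. The values used in (6) therefore satisfy
$$d^i_{in}\|e_i\|^2\le c_i\theta_i^2D_i(\hat\lambda)\qquad\text{for all }i\in\mathcal I,\ t\in\mathbb T. \tag{19}$$
If $d^i_{in}=0$, this holds whether or not node $i$ transmits. We can now state the main theorem.

**Theorem 4.** *Under Assumptions 1 and 2 and condition (17), the algorithm (5)–(7) converges with the triggering rule (18). The same holds for any transmission schedule that satisfies (19).*

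**Proof.** See the Appendix. $\square$

## IV. Example

We first show that the convergence statements of [1] fail if the weights are unrestricted. Take
$$N=2,\quad m=1,\quad f_i(x)=\tfrac12x^2,\quad d_1=-d_2=1,\quad\alpha=T_s=1,\quad\beta=\tfrac1{10},$$
with $a_{12}=a_{21}=e^{-t}$. Then $\lambda^*=0$. The digraph is balanced and strongly connected at every instant. Condition (15), the condition of Corollary 1, and (17) with $\mu_i=2$ all hold strictly.

Start from $\hat\lambda(0)=\lambda(0)=(1,-1)$ and $\gamma(0)=0$, so that $y(0)=(1,-1)$, $z(0)=0$ and $V(0)=1$. The proofs of $\Delta V\le0$ in the Appendix do not use connectivity. Since $\kappa_i\ge\frac12$, all three schemes satisfy $y_i^2+z_i^2\le2$ on $\mathbb T$. Hence $|\lambda_i|=|y_i-z_i|\le2$ and $|u_1|\le0.4e^{-t}$ on $\mathbb T$. By (9),
$$y_1(t)\ge1-\frac{0.4}{1-e^{-1}}>\frac13\qquad\text{for all }t\ge0.$$
Since $\dot\lambda_1=y_1-\lambda_1$, the state $\lambda_1$ cannot tend to $0$.

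The same obstruction arises whenever the connectivity in Assumption 2 fails and the other hypotheses of Theorem 2 or 4 hold. Some nonempty proper set $\mathcal S\subset\mathcal I$ is then entered by no persistent edge. Let $p_i$ be a fixed unit vector for $i\in\mathcal S$ and zero otherwise. Then $Q(p)=\sum_{i\in\mathcal S,\,j\notin\mathcal S}a_{ij}$, so $\int_{\mathbb T}Q(p)<\infty$.

Start the algorithm at a time $t_0\in\mathbb T$ from a fixed state with $y$ feasible and $p^T(y-x^*)=1$. The monotonicity of $V$ bounds $\hat\lambda$ independently of $t_0$. So (3) gives $|\Delta(p^Ty)|\le CQ(p)$ with $C$ independent of $t_0$. For large $t_0$, it follows that $p^T(y-x^*)\ge\frac12$ forever. If all $\lambda_i$ tended to $\lambda^*$, then $p^T\dot\lambda=\alpha p^T(y-x)$ would eventually exceed $\alpha/4$, a contradiction. Persistent connectivity is thus necessary for convergence from every starting time and admissible state.

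## V. Conclusion

The integral state of the algorithm in [1] is a feasible allocation, and its cost plus a squared velocity serves as a storage function with or without sampling. Under Assumptions 1 and 2, this yields the convergence results of [1] with the original gains and triggering rule, without a sampling error estimate or an invariance principle. The argument uses balance and the absence of local constraints. It remains to be seen whether it extends to constrained allocations or delayed communication.

## Appendix

### Proof of Theorem 1

By (9), $\frac d{dt}\alpha f_i(y_i)=\nabla f_i(y_i)^Tu_i$. Adding (10) and half of (11) gives (13). The function
$$S_i=E_i-\alpha f_i(x_i^*)-\alpha\lambda^{*T}(y_i-x_i^*) \tag{20}$$
is nonnegative by convexity, and $\Delta S_i=\Delta E_i-\lambda^{*T}u_i$. It is the required storage function. $\square$

### Proof of Theorem 2

First, (15) implies (14). By (2), a vector in the null space of $L+L^T$ takes equal values across each edge, so $L$ annihilates it. It therefore suffices to check (14) on the orthogonal complement of that null space, where it follows from the two eigenvalue bounds in (15).

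Now assume (14) and put $M=\beta(\operatorname{diag}(\tau_i)L)\otimes I_m$, so that $\tau_iu_i=-(M\lambda)_i$. Condition (14) says that $\|Mv\|^2\le\beta Q(v)$ for all $v$. Since $\beta Q(v)\le\|v\|\|Mv\|/\min_i\tau_i$, the matrix $M$ is bounded uniformly in time. Summing (13) gives
$$-\dot V\ge G(\lambda,z):=\big[\beta Q(\lambda)-\|M\lambda\|^2\big]+\tfrac12\|z+M\lambda\|^2 .$$
Both terms are nonnegative quadratic forms, so $G$ is convex and $\dot V\le0$. By the first part of Lemma 2, the solution is global and bounded and $V$ has a finite limit. Hence $z+M\lambda$ is square integrable. It remains to check (a) and (b).

(a) By (8), (9) and $\lambda_i=\nabla f_i(x_i)$,
$$\|z_i\|^2=\alpha y_i^T(z_i-\tau_iu_i)+\alpha\frac d{dt}\Big[\tfrac{l_i}2\|y_i\|^2+f_i(x_i)-\lambda_i^Tx_i\Big],$$
because the bracket has derivative $\tau_iy_i^Tu_i-x_i^Tz_i$. The bracket and $y_i$ are bounded, and $z_i-\tau_iu_i$ is square integrable. The Cauchy–Schwarz inequality gives $\int_0^t\|z\|^2=O(1+\sqrt t)$, so $\liminf\|z\|=0$.

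(b) Fix $p$. We have $G(p,0)=\beta Q(p)-\frac12\|Mp\|^2\ge\frac\beta2Q(p)$. The gradient of $G$ at $(p,0)$ is
$$\big(\beta(\mathbf L+\mathbf L^T)p-M^TMp,\ Mp\big).$$
By (3), its norm is at most $CQ(p)$, with $C>0$ independent of time. Since $G$ lies above its tangent plane,
$$G(\lambda,z)\ge\Big(\tfrac\beta2-C\|(\lambda-p,z)\|\Big)Q(p).$$
So (b) holds with $c=\beta/4$ and $r=\beta/(4C)$, and Lemma 2 completes the proof. $\square$

### Proof of Theorem 3

Over one sampling interval, $y_i$ moves by $T_su_i/\alpha$. By (1) and (10),
$$\Delta\big(\alpha f_i(y_i)\big)\le\lambda_i^Tu_i+\tfrac12\|z_i\|^2+\tfrac12(\tau_i^2+T_s\tau_i)\|u_i\|^2 .$$
Drop the last term of (11) and integrate. For $t\in\mathbb T$ and $0\le s\le T_s$,
$$\|z_i(t+s)\|^2\le e^{-s/\tau_i}\|z_i(t)\|^2+(1-e^{-s/\tau_i})\,\tau_i^2\|u_i(t)\|^2. \tag{21}$$
At $s=T_s$, the choice of $\kappa_i$ turns this into
$$\Delta\big(\kappa_i\|z_i\|^2\big)\le\tfrac12\tau_i^2\|u_i\|^2-\tfrac12\|z_i\|^2 .$$
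Adding the two bounds gives (16). The storage function is again (20). $\square$

### Proof of Theorem 4

Choose $\rho<1$ with $\sqrt{c_i}\le\rho$ and $b_i\le\rho\mu_i$ for all $i$, and write $D_i=D_i(\hat\lambda)$. By (2), $\|u_i\|^2\le\beta^2d^i_{in}D_i$. Together with (19) and (17), this gives
$$e_i^Tu_i+b_i\|u_i\|^2\le\beta\big(\sqrt{c_i}\,\theta_i+\beta b_id^i_{in}\big)D_i\le\tfrac12\rho\beta D_i .$$
Sum (16) over the nodes, using $\lambda=\hat\lambda+e$ and $\hat\lambda^Tu=-\beta Q(\hat\lambda)$. The result is
$$\Delta V\le-(1-\rho)\beta\,Q(\hat\lambda)\le0. \tag{22}$$
We check conditions (a) and (b) of Lemma 2.

(a) Since $V$ is bounded below, (22) gives $Q(\hat\lambda)\to0$. The degrees are bounded by (17), so $u\to0$. Then (21) gives $z(t)\to0$, also between sampling instants.

(b) Balance, (19) and $c_i\theta_i^2\le\frac14$ give
$$Q(e)\le2\sum_id^i_{in}\|e_i\|^2\le Q(\hat\lambda).$$
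Hence $Q(\lambda)\le2Q(\hat\lambda)+2Q(e)\le4Q(\hat\lambda)$. For $\lambda$ in a fixed neighborhood of $p$, we have $\|p_i-p_j\|\le2\|\lambda_i-\lambda_j\|$ for all $i,j$. There $Q(p)\le4Q(\lambda)\le16Q(\hat\lambda)$, and (22) gives (b).

By Lemma 2, $y\to x^*$ along the sampling instants. Since $y$ is affine between them, $(y,z)\to(x^*,0)$ on the whole time axis. $\square$

## References

[1] L. Su, M. Li, V. Gupta, and G. Chesi, "Distributed resource allocation over time-varying balanced digraphs with discrete-time communication," arXiv:1907.13003, 2019.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[3] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*. Springer, 2006, pp. 107–134.

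[4] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468, 2019.

[5] M. Li, L. Su, and T. Liu, "Distributed optimization with event-triggered communication via input feedforward passivity," arXiv:2003.01933, 2020.

[6] H. Li, M. Shi, S. Qin, and M. Wang, "Distributed optimal resource allocation search: A dynamic event-triggered algorithm," arXiv:2606.03277, 2026.

[7] Y. C. Ho, L. Servi, and R. Suri, "A class of center-free resource allocation algorithms," *Large Scale Systems*, vol. 1, pp. 51–62, 1980.

[8] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *Journal of Optimization Theory and Applications*, vol. 129, no. 3, pp. 469–488, 2006.

[9] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, pp. 226–237, 2015.

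[10] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," arXiv:1507.07850, 2015.

[11] L. Elsner, I. Koltracht, and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numerische Mathematik*, vol. 62, pp. 305–319, 1992.

[12] Y. Censor and S. Reich, "Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization," *Optimization*, vol. 37, no. 4, pp. 323–339, 1996.

[13] R. Goebel and R. Sanfelice, "A unifying convex analysis and switching system approach to consensus with undirected communication graphs," arXiv:1808.00989, 2018.

[14] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version)," arXiv:1102.2361, 2011.

[15] S. Martin and A. Girard, "Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights," arXiv:1105.2755, 2011.
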